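\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{\textbf{Necessary and Sufficient Conditions on Strings and Weights in
String-Averaging Projected Subgradient Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The String-Averaging Projected Subgradient Method (SA-PSM) minimizes a convex
function over an intersection of finitely many closed convex sets, using only
projections onto the separate sets. Censor and Zaslavski proved that it converges
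if all sets are used in every iteration, the weights are bounded away from zero,
the string lengths are bounded, and every string passes through a bounded set. We
remove these four assumptions. For each problem with a nonempty bounded solution
set, we determine exactly which sequences of strings and weights give convergence
that is resilient to vanishing errors in the search directions. The step-size
accumulated between visits to a group of constraints must tend to zero if deleting
the group lowers the optimal value, and must stay bounded if deleting it changes
the solution set. For nondegenerate problems, which include all strictly convex
ones, the criterion is also exact for the error-free method: if it holds then every
run approaches the solution set, and otherwise no run does. For nondegenerate
polyhedral problems the same quantities characterize the rate of convergence.
\end{abstract}

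\textbf{Keywords and phrases}: Control sequence, metric projection, perturbation
resilience, projected subgradient method, random projections, rate of convergence,
string-averaging, support constraints.\bigskip

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25

\section{Introduction\label{sec:intro}}

\textbf{The problem}: Let $\phi:\R^J\to\R$ be convex and let $C_1,C_2,\dots,C_m$ be
closed convex subsets of $\R^J$. We study the problem
\begin{equation}
\operatorname*{minimize}\{\phi(x)\mid x\in C\},\qquad C:=\cap_{i=1}^mC_i.
\label{eq:problem}
\end{equation}
Write $SOL(\phi,X)$ for the set of minimizers of $\phi$ over a set $X$. Throughout
the paper $S:=SOL(\phi,C)$ is assumed to be nonempty and bounded, and $\phi_*$
denotes the optimal value.

An iteration of the \textit{String-Averaging Projected Subgradient Method} (SA-PSM)
of Censor and Zaslavski \cite{cz14} takes a normalized subgradient step of length
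$\alpha_k$, sends the result through several strings of projections onto the sets
$C_i$, and forms a weighted average of the end-points. We call the sequence of
strings and weights the \textit{control}. As in \cite{cz14}, the step-sizes are any
fixed sequence with
\begin{equation}
\alpha_k\in(0,1],\qquad\lim_{k\to\infty}\alpha_k=0,\qquad
\sum_{k=0}^\infty\alpha_k=\infty. \label{eq:steps}
\end{equation}

\textbf{Motivation}: According to \cite[Theorem 9]{cz14}, the distance from the
iterates to $S$ tends to zero, uniformly over the controls for which (a) each $C_i$
is used in every iteration, (b) all weights are at least some $\Delta>0$, (c) all
strings have length at most some $\bar q$, and (d) every string contains a set
lying in a fixed ball of radius $M$ about the origin. These hypotheses exclude
methods that treat one constraint per iteration or skip expensive projections, and
they exclude linear programs described by half-spaces. They also put the same
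demand on all constraints, including those that have no influence on the solution.
We therefore ask which controls solve a given problem.

\textbf{Contribution}: We allow arbitrary strings and weights. To each group $A$ of
constraints we attach a \textit{waiting length} $\tau_n(A)$, which is the sum of
the step-sizes spent, from iteration $n$ on, before the strings that meet $A$ have
collected total weight one. Our main result, Theorem \ref{thm:main}, says that
SA-PSM converges under all vanishing errors in its search directions if and only if
\begin{itemize}
\item $\tau_n(A)\to0$ whenever deleting $A$ lowers the optimal value, and
\item $\tau_n(A)$ is bounded whenever deleting $A$ changes the solution set.
\end{itemize}
The equivalence holds for each individual problem. No constraint qualification is
needed, boundedness of the iterates is part of the conclusion, and the convergence
is uniform in a sense that contains \cite[Theorem 9]{cz14}.

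The first requirement is necessary for the convergence of even one run, with or
without errors. For nondegenerate problems it implies the second, so it completely
characterizes the error-free method as well (Corollary \ref{cor:alternative}). For
degenerate problems the necessity of the second requirement does depend on
admitting errors. We also obtain the exact step-size threshold for randomly chosen
constraints (Corollary \ref{cor:random}) and matching necessary and sufficient
conditions for a rate of convergence (Theorem \ref{thm:rate}). As in \cite{cz14},
convergence always refers to the distance from $S$. When there are several
solutions we do not claim that the iterates have a limit.

\textbf{Relation with previous works}: String-averaging is due to Censor, Elfving
and Herman \cite{ceh01}, and its dynamic form to Censor and Zaslavski \cite{cz13}.
The closest work is \cite{cz14}. The convergence theorems for this kind of
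minimization method that we know of give sufficient conditions on the control, and
we are not aware of an earlier characterization.

\textbf{Helou Neto, De Pierro and Nurminski:} The framework of
\cite[Theorem 2.5]{hdp09}, applied to string-averaging in \cite{ohc16}, already
works with a bounded solution set. It assumes that the iterates stay within bounded
distance of $C$ and that every feasibility step makes definite progress towards the
whole of $C$. Our controls need not make any progress for arbitrarily many
consecutive iterations. Nurminski \cite{nur08} studies Fej\'er processes with
diminishing disturbances. In Lemma \ref{lem:descent} we use his device of following
the iterates until they leave a small ball about a non-optimal point.

\textbf{Nedi\'c, Wang and Bertsekas:} The methods of \cite{nedic11,wb16} use one
randomly chosen constraint per iteration, and \cite{wb16} also treats other
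sampling rules, among them the cyclic one. Convergence to a solution point is
proved there under linear regularity of the constraints and square-summable
step-sizes. For convergence to the solution set we need neither assumption. For
strongly monotone variational inequalities, controls with bounded gaps between
visits are treated in \cite{grz17}.

\textbf{Feasibility-seeking with general controls:} Aharoni and Censor \cite{ac89}
showed that block-iterative projections reach $C$ if the weights given to each set
have a divergent sum. The observation behind Lemma \ref{lem:local}(iii) is familiar
from that theory; see also \cite{ekn92}. Perturbations of dynamic string-averaging
are analyzed in \cite{brz18}. Barshad and Censor \cite{bc26} allow infinitely many
operators, each used with bounded gaps, under summable perturbations. Reem and
Censor \cite{rc26} allow arbitrary lengths and weights and prove boundedness for
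affine subspaces. The subgradient steps in \eqref{eq:steps} are not summable, and
our results show that divergence of the sums of weights is then not enough.

Two more ideas come from other areas. Classifying constraints by the effect of
deleting them follows the notion of a support constraint \cite{cc05}. Measuring
time by the sum of the step-sizes is standard in stochastic approximation, where
the condition $\alpha_k\log k\to0$ also occurs \cite{benaim99}.

\textbf{Paper layout}: Section \ref{sec:dsap} contains estimates for unrestricted
string-averaging. Section \ref{sec:method} describes the method and bounds the
waiting lengths of a convergent run. The main theorem is proved in Section
\ref{sec:main} and applied in Section \ref{sec:special}. Rates are the subject of
Section \ref{sec:rate}.

\section{Dynamic string-averaging with unrestricted strings and
weights\label{sec:dsap}}

We use the notation of \cite{cz14} where possible. Let $I:=\{1,2,\dots,m\}$, let
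$P_X$ be the metric projection onto a nonempty closed convex set $X$, and put
$P_i:=P_{C_i}$. Distance to a set is denoted by $d(x,X)$, closed balls by $B(x,r)$,
and $a_+:=\max\{a,0\}$.

A \textit{string} is a finite sequence $t=(t_1,\dots,t_q)$ of elements of $I$, and
$P[t]:=P_{t_q}\cdots P_{t_1}$. The empty string is allowed, and its operator is the
identity. A \textit{pair} $(\Omega,w)$ consists of a nonempty finite set $\Omega$
of strings and positive weights $w(t)$, $t\in\Omega$, whose sum is one. It defines
the operator
\[
P_{\Omega,w}(y):=\sum_{t\in\Omega}w(t)P[t](y).
\]
For $A\subseteq I$ let $\omega(A)\in[0,1]$ be the total weight of the strings in
$\Omega$ that have at least one entry in $A$. For a string $t$ put $y_0^t:=y$ and
$y_j^t:=P_{t_j}(y_{j-1}^t)$, and define
\[
E(y):=\sum_{t\in\Omega}w(t)\sum_j\|y_j^t-y_{j-1}^t\|^2 .
\]
The feasible set that remains when the constraints in $A$ are deleted is
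\[
C^A:=\cap_{i\in I\setminus A}C_i,\qquad\text{with }C^I:=\R^J .
\]

\begin{definition}
For $p\in\R^J$ let $V(p):=\{i\in I\mid p\notin C_i\}$. A number $r>0$ is a
\texttt{separating radius} at $p$ if $d(p,C_i)\ge2r$ for all $i\in V(p)$.
\end{definition}

Every point has a separating radius, because $I$ is finite and the sets are closed.
Note also that $p\in C^{V(p)}$. The following estimates involve neither the lengths
of the strings nor a lower bound on the weights.

\begin{lemma}\label{lem:local}
Let $(\Omega,w)$ be a pair and let $y,p\in\R^J$.

(i) If $z\in C$ then $\|P_{\Omega,w}(y)-z\|^2\le\|y-z\|^2-E(y)$.

(ii) If $p\in C^A$ then $\|P_{\Omega,w}(y)-p\|\le\|y-p\|+2d(p,C)\,\omega(A)$.

(iii) If $r$ is a separating radius at $p$ and $y\in B(p,r)$, then
$E(y)\ge r^2\omega(V(p))$.
\end{lemma}

\begin{proof}
(i) Each projection satisfies
$\|y_j^t-z\|^2\le\|y_{j-1}^t-z\|^2-\|y_j^t-y_{j-1}^t\|^2$. Add these inequalities
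along each string and use the convexity of $\|\cdot\|^2$.

(ii) The operator $P[t]$ is nonexpansive. If $t$ has no entry in $A$ then it fixes
$p$, so $\|P[t](y)-p\|\le\|y-p\|$. In any case it fixes $z:=P_C(p)$, so
\[
\|P[t](y)-p\|\le\|y-z\|+\|z-p\|\le\|y-p\|+2d(p,C).
\]
Averaging gives the assertion.

(iii) Suppose that $t$ has an entry in $V(p)$, and let $t_j$ be the first one. The
preceding projections fix $p$, hence $y_{j-1}^t\in B(p,r)$. Since
$y_j^t\in C_{t_j}$, we have $\|y_j^t-p\|\ge2r$. Thus $\|y_j^t-y_{j-1}^t\|\ge r$,
and $t$ contributes at least $w(t)r^2$ to $E(y)$.
\end{proof}

\section{The string-averaging projected subgradient method with
errors\label{sec:method}}

A \textit{control} is an arbitrary sequence of pairs
$\{(\Omega_k,w_k)\}_{k=0}^\infty$.

\begin{algorithm}\label{alg}
\textbf{SA-PSM with errors in the search directions}

\textbf{Initialization}: take any $x^0\in\R^J$.

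\textbf{Iterative step}: if $0\in\partial\phi(x^k)$ let $v^k:=0$. Otherwise take
any $s^k\in\partial\phi(x^k)$ and let $v^k:=s^k/\|s^k\|$. With an error vector
$e^k$ such that $\|e^k\|\le1$, put
\begin{equation}
y^k:=x^k-\alpha_k(v^k+e^k),\qquad x^{k+1}:=P_{\Omega_k,w_k}(y^k).
\end{equation}
\end{algorithm}

A sequence generated in this way is called a \textit{run} if there are
\textit{tolerances} $\gamma_k\in[0,1]$ such that
\begin{equation}
(1+\|x^k\|)\|e^k\|\le\gamma_k\text{ for all }k,\qquad\lim_{k\to\infty}\gamma_k=0.
\label{eq:tol}
\end{equation}
The run is \textit{exact} if all $e^k$ vanish, which gives the iteration of
\cite{cz14}. The factor $1+\|x^k\|$ serves only to prevent the errors from driving
the iterates to infinity. The perturbations $\alpha_ke^k$ need not be summable. We
write $d_k:=d(x^k,S)$ and say that the run \textit{solves the problem} if
$d_k\to0$. When strings are selected adaptively, all results apply to the control
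that is actually produced.

Let $\omega_k(A)$ and $E_k$ be the quantities $\omega(A)$ and $E(y^k)$ for the pair
$(\Omega_k,w_k)$. For $n\le l$ we abbreviate
\[
\alpha[n,l):=\sum_{k=n}^{l-1}\alpha_k,\qquad
\omega_A[n,l):=\sum_{k=n}^{l-1}\omega_k(A),\qquad
E[n,l):=\sum_{k=n}^{l-1}E_k .
\]

\begin{definition}
The \texttt{waiting length} of $A\subseteq I$ at iteration $n$ is
\[
\tau_n(A):=\sup\{\alpha[n,l)\mid l\ge n,\ \omega_A[n,l)<1\}\in[0,\infty].
\]
\end{definition}

Waiting lengths depend only on the control and the step-sizes. They do not increase
when $A$ is enlarged. Moreover, $\tau_j(A)\le\alpha[j,n)+\tau_n(A)$ for $j\le n$,
and therefore
\begin{equation}
\sup_n\tau_n(A)<\infty\quad\text{if and only if}\quad
\limsup_{n\to\infty}\tau_n(A)<\infty. \label{eq:limsup}
\end{equation}
The next notions depend only on the problem.

\begin{definition}
A set $A\subseteq I$ is \texttt{value-critical} if $\inf_{C^A}\phi<\phi_*$, and
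\texttt{solution-critical} if $SOL(\phi,C^A)\ne S$. The problem is
\texttt{nondegenerate} if every solution-critical set is value-critical.
\end{definition}

Put $C_0:=\{x\mid\phi(x)\le\phi_*\}$, so that $S=C\cap C_0$. Then $A$ is
solution-critical exactly when $C^A\cap C_0$ contains a point outside $S$. Every
value-critical set is solution-critical, and the empty set is neither.

Our first theorem shows that a run cannot stay close to $S$ unless the
value-critical sets have short waiting lengths.

\begin{theorem}\label{thm:lower}
Let $A$ be value-critical. There is a constant $c$, depending only on the problem,
such that whenever a run solves the problem, its control satisfies
\begin{equation}
\tau_n(A)\le c\sup_{k\ge n}(d_k+\alpha_k)\quad\text{for all sufficiently large }n.
\end{equation}
\end{theorem}

The inequalities needed for this proof and the later ones are collected in a lemma.

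\begin{lemma}\label{lem:basic}
Let $\{x^k\}$ be generated by Algorithm \ref{alg} and let $n\le l$. Then
$\|y^k-x^k\|\le2\alpha_k$ and, for every $p\in\R^J$,
\begin{gather}
\ip{v^k}{x^k-p}\ge(\phi(x^k)-\phi(p))/\|s^k\|\quad\text{if }v^k\ne0,\label{eq:sub}\\
\|y^k-p\|^2\le\|x^k-p\|^2-2\alpha_k\ip{v^k+e^k}{x^k-p}+4\alpha_k^2.\label{eq:step}
\end{gather}
If $p\in C^A$ and $D:=d(p,C)$, then
\begin{gather}
\|x^l-p\|\le\|x^n-p\|+2\alpha[n,l)+2D\,\omega_A[n,l),\label{eq:drift}\\
\|x^{k+1}-p\|^2\le\|y^k-p\|^2+4D(\|y^k-p\|+D)\,\omega_k(A).\label{eq:square}
\end{gather}
For a run, put $\beta_n:=\sup_{k\ge n}(2\gamma_k+4\alpha_k)$, so that $\beta_n\to0$.
Then, for $k\ge n$, $p\in\R^J$ and $z\in C$,
\begin{equation}
\|y^k-p\|^2\le\|x^k-p\|^2-2\alpha_k\ip{v^k}{x^k-p}+(1+\|p\|)\beta_n\alpha_k,
\label{eq:runstep}
\end{equation}
\begin{multline}
\|x^l-z\|^2+E[n,l)+2\sum_{k=n}^{l-1}\alpha_k\ip{v^k}{x^k-z}\\
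\le\|x^n-z\|^2+(1+\|z\|)\beta_n\,\alpha[n,l).\label{eq:energy}
\end{multline}
\end{lemma}

\begin{proof}
Formula \eqref{eq:sub} is the subgradient inequality. The bound on $\|y^k-x^k\|$
and \eqref{eq:step} follow from $\|v^k+e^k\|\le2$. Iterating Lemma
\ref{lem:local}(ii) gives \eqref{eq:drift}, and squaring it gives
\eqref{eq:square}, because $\omega_k(A)\le1$. Since
$\|x^k-p\|\le(1+\|x^k\|)(1+\|p\|)$, \eqref{eq:runstep} follows from \eqref{eq:step}
and \eqref{eq:tol}. Finally, combine \eqref{eq:runstep} with Lemma
\ref{lem:local}(i) and sum over $k$ to obtain \eqref{eq:energy}.
\end{proof}

We use without further comment that $\phi$ is Lipschitz and has bounded
subgradients on bounded sets, and that $v^k\ne0$ unless $x^k$ minimizes $\phi$ over
$\R^J$.\medskip

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $u\in C^A$ with $a:=\phi_*-\phi(u)>0$. Let $L>0$ bound the norms of the
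subgradients of $\phi$ at points within distance one of $S$, and set
\[
D:=\max_{z\in S}\|u-z\|,\qquad H:=1+3D,\qquad\kappa:=\max\{1,16L/a\}.
\]
Write $\epsilon:=\sup_{k\ge n}(d_k+\alpha_k)$ and $\lambda:=\kappa\epsilon$. Let
$n$ be so large that $\lambda\le1$ and $\gamma_k\le a/(8LH)$ for $k\ge n$. Put
$z:=P_S(x^n)$ and $p:=z+\lambda(u-z)$. Then $p\in C^A$ and
\[
\phi(p)\le\phi_*-\lambda a,\qquad d(p,C)\le\lambda D,\qquad
\|x^n-p\|\le(1+D)\lambda .
\]
For $k\ge n$ we have $\phi(x^k)-\phi(p)\ge\lambda a-L\epsilon\ge\lambda a/2$, so
$\ip{v^k}{x^k-p}\ge\lambda a/(2L)$ by \eqref{eq:sub}.

Take any $l\ge n$ with $\omega_A[n,l)<1$. We prove by induction that, for
$n\le k\le l$,
\begin{equation}
\|x^k-p\|\le(1+D)\lambda+2D\lambda\,\omega_A[n,k)-\frac{a}{4LH}\,\alpha[n,k).
\label{eq:induction}
\end{equation}
This is true for $k=n$. If it holds for some $k<l$, then $\|x^k-p\|\le H\lambda$,
and \eqref{eq:step} gives
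\[
\|x^k-p\|^2-\|y^k-p\|^2\ge
\alpha_k\Bigl(\frac{\lambda a}{L}-2\gamma_kH\lambda-4\epsilon\Bigr)
\ge\frac{\alpha_k\lambda a}{2L}.
\]
Dividing by $\|x^k-p\|+\|y^k-p\|\le2H\lambda$, we find
$\|y^k-p\|\le\|x^k-p\|-\alpha_ka/(4LH)$. Lemma \ref{lem:local}(ii) now gives
\eqref{eq:induction} for $k+1$.

The case $k=l$ of \eqref{eq:induction} implies $\alpha[n,l)\le4LH^2\lambda/a$. The
theorem follows with $c:=4LH^2\kappa/a$.
\end{proof}

\section{Main convergence result: a necessary and sufficient condition on the
control\label{sec:main}}

The following condition links the control with the problem.

\begin{condition}\label{cond}
\textrm{(W1)} For every value-critical set $A$, $\lim_{n\to\infty}\tau_n(A)=0$.

\textrm{(W2)} For every solution-critical set $A$, $\sup_n\tau_n(A)<\infty$.
\end{condition}

To express uniformity, fix tolerances $\{\gamma_k\}$, a sequence of nonnegative
numbers $\rho_n\to0$, and a number $\Theta\ge0$. Call a run \textit{admissible} if
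it satisfies \eqref{eq:tol} with these tolerances and its control satisfies, for
all $n$,
\begin{align}
\tau_n(A)&\le\rho_n\quad\text{for every value-critical }A,\label{eq:W1}\\
\tau_n(A)&\le\Theta\quad\text{for every solution-critical }A.\label{eq:W2}
\end{align}

\begin{theorem}\label{thm:main}
Let the solution set $S$ of \eqref{eq:problem} be nonempty and bounded, and let the
step-sizes satisfy \eqref{eq:steps}.

(i) All runs with a given control solve the problem if and only if the control
satisfies (W1) and (W2).

(ii) If the control violates (W1), then no run with this control, exact or not,
solves the problem.

(iii) Given $\{\gamma_k\}$, $\{\rho_n\}$ and $\Theta$ as above, and
$R,\varepsilon>0$, there is an integer $K$ such that every admissible run with
$\|x^0\|\le R$ satisfies
\[
d(x^k,S)\le\varepsilon\quad\text{and}\quad|\phi(x^k)-\phi_*|\le\varepsilon
\qquad\text{for all }k\ge K.
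\]
\end{theorem}

Part (iii) contains \cite[Theorem 9]{cz14}. Hypotheses (a) and (b) of Section
\ref{sec:intro} give $\omega_k(A)\ge\Delta$, and hence
$\tau_n(A)\le\Delta^{-1}\sup_{k\ge n}\alpha_k$, for every nonempty $A$. Hypothesis
(d) makes $C$ compact and puts the end-point of every string within distance $2M$
of any point of $C$. Thus $\|x^2\|\le3M$ regardless of $x^0$, and part (iii),
applied from $x^2$ on, gives a $K$ independent of $x^0$. Hypothesis (c) is not
needed.

The proof rests on three lemmas. A subgradient step can point away from $S$ only at
an iterate where $\phi<\phi_*$. The first lemma shows that, under \eqref{eq:W1},
such steps have a vanishing total effect on intervals where the sum of the
step-sizes is bounded.

\begin{lemma}\label{lem:occupation}
Let $\rho_n\to0$ and $R,\Lambda>0$. There is a sequence $\sigma_n\to0$ with the
following property. If $\{x^k\}$ is generated by Algorithm \ref{alg} with a control
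satisfying \eqref{eq:W1}, if $\|x^n\|\le R$ and if $\alpha[n,l)\le\Lambda$, then
\begin{equation}
\sum_{k=n}^{l-1}\alpha_k\ip{v^k}{p-x^k}_+\le\sigma_n
\qquad\text{for all }p\in C_0\cap B(0,R).\label{eq:occupation}
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\rho_n$ by $\sup_{k\ge n}(\rho_k+\alpha_k)$, we may assume that
$\{\rho_n\}$ is nonincreasing and $\alpha_n\le\rho_n$. Fix $z\in C$. By
\eqref{eq:drift} the points $x^n,\dots,x^l$ lie in $B(0,R_1)$, where
$R_1:=R+2\|z\|+2\Lambda$. For $n\le k<l$, Lemma \ref{lem:local}(i) gives
\[
E_k\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+4\alpha_k(R_1+\|z\|+1).
\]
Hence $E[n,l)\le E_*$, where $E_*$ depends only on $R$, $\Lambda$ and $z$.

If $\inf_{\R^J}\phi=\phi_*$, every term in \eqref{eq:occupation} vanishes by
\eqref{eq:sub}. Otherwise fix $\hat x$ and $a>0$ with $\phi(\hat x)=\phi_*-2a$. For
$\delta\in(0,a)$ consider the compact set
\[
Q:=\{x\in B(0,R_1)\mid\phi(x)\le\phi_*-\delta\}.
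\]
If $n\le k<l$ and $x^k\notin Q$, then
$a\le\phi(x^k)-\phi(\hat x)\le\|s^k\|(R_1+\|\hat x\|)$ and
$\phi(p)-\phi(x^k)\le\delta$. Therefore
\begin{equation}
\ip{v^k}{p-x^k}_+\le\delta(R_1+\|\hat x\|)/a.\label{eq:outside}
\end{equation}

Next we bound the sum of the step-sizes taken in $Q$. Cover $Q$ by finitely many
balls $B(u,r/2)$, where $u\in Q$ and $r$ is a separating radius at $u$, and
consider one of them. The set $A:=V(u)$ is value-critical, since $u\in C^A$. In
particular it is nonempty, so $d(u,C)\ge2r$ and $\theta:=r/(8d(u,C))<1$. Let $n$ be
so large that $\rho_n\le r/16$.

Suppose that $x^j\in B(u,r/2)$ with $n\le j<l$. Let $j'$ be the least integer
greater than $j$ such that $\omega_A[j,j')\ge\theta$ or $j'=l$. Then
$\omega_A[j,j'-1)<\theta<1$, so
\[
\alpha[j,j')\le\tau_j(A)+\alpha_{j'-1}\le2\rho_n .
\]
For $j\le k<j'$, \eqref{eq:drift} and $\|y^k-x^k\|\le2\alpha_k$ give
\[
\|y^k-u\|\le r/2+4\rho_n+2d(u,C)\theta\le r .
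\]
By Lemma \ref{lem:local}(iii), $E[j,j')\ge r^2\theta$ unless $j'=l$. Start such an
interval $[j,j')$ at the first visit to $B(u,r/2)$, then at the first visit not yet
covered, and so on. All visits during $[n,l)$ are covered by at most
$1+E_*/(r^2\theta)$ disjoint intervals, and the step-sizes in each interval add up
to at most $2\rho_n$.

Summing over the finitely many balls, we see that the step-sizes with $n\le k<l$
and $x^k\in Q$ add up to at most $c_\delta\rho_n$ when $n\ge n_\delta$. Neither
$c_\delta$ nor $n_\delta$ depends on the control or the iterates. In view of
\eqref{eq:outside}, the left side of \eqref{eq:occupation} is then at most
\[
\Lambda\delta(R_1+\|\hat x\|)/a+(R+R_1)c_\delta\rho_n .
\]
Define $\sigma_n$ as the supremum of that left side over all permitted controls,
sequences, $l$ and $p$. It is at most $\Lambda(R+R_1)$. Letting first $n\to\infty$
and then $\delta\to0$ shows that $\sigma_n\to0$.
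\end{proof}

For each $n$ let $n^+$ be the least $l$ with $\alpha[n,l)\ge\Theta+1$, and put
$\Lambda:=\Theta+2$. For admissible runs, \eqref{eq:W2} implies
\begin{equation}
1\le\alpha[n,n^+)\le\Lambda,\qquad
\omega_A[n,n^+)\ge1\ \text{ for every solution-critical }A.\label{eq:window}
\end{equation}

\begin{lemma}\label{lem:descent}
For all $R,\varepsilon>0$ there are $\eta>0$ and $N$ such that every admissible run
satisfies $d_{n^+}^2\le d_n^2-\eta$ whenever $n\ge N$, $\|x^n\|\le R$ and
$d_n\ge\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $S\subset B(0,R)$. If the lemma fails, there is a sequence of
admissible runs, each with its own control and its own index $n$, along which
\[
n\to\infty,\qquad\|x^n\|\le R,\qquad d_n\ge\varepsilon,\qquad
d_{n^+}^2\ge d_n^2-o(1).
\]
All limits in this proof are taken along that sequence. After passing to a
subsequence, $x^n\to p\notin S$. Apply \eqref{eq:energy} with $z:=P_S(x^n)$ and
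$l=n^+$, and bound the negative terms of the sum by Lemma \ref{lem:occupation}:
\[
E[n,n^+)+2\sum_{k=n}^{n^+-1}\alpha_k\ip{v^k}{x^k-z}_+
\le d_n^2-d_{n^+}^2+2\sigma_n+(1+R)\beta_n\Lambda .
\]
It follows that
\begin{equation}
E[n,n^+)\to0\qquad\text{and}\qquad
\sum_{k=n}^{n^+-1}\alpha_k\ip{v^k}{x^k-z}_+\to0.\label{eq:vanish}
\end{equation}

Let $A:=V(p)$ and let $r$ be a separating radius at $p$. If $\phi(p)>\phi_*$, take
$r$ so small that $\phi\ge\phi_*+a$ on $B(p,r)$ for some $a>0$. Let $l$ be the
first index in $[n,n^+]$ such that $\|x^l-p\|>r/2$ or $l=n^+$. Eventually
$y^k\in B(p,r)$ for all $n\le k<l$, so Lemma \ref{lem:local}(iii) and
\eqref{eq:vanish} give
\begin{equation}
\omega_A[n,l)\le r^{-2}E[n,n^+)\to0.\label{eq:noweight}
\end{equation}

\textit{Case 1: $\phi(p)>\phi_*$.} Let $L$ bound the norms of the subgradients on
$B(p,r)$. By \eqref{eq:sub}, $\ip{v^k}{x^k-z}\ge a/L$ for $n\le k<l$. Hence
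$\alpha[n,l)\to0$ by \eqref{eq:vanish}, and eventually $l<n^+$. But
\eqref{eq:drift} and \eqref{eq:noweight} give $\|x^l-p\|\to0$, contrary to the
definition of $l$.

\textit{Case 2: $\phi(p)\le\phi_*$.} Now $p\in(C^A\cap C_0)\setminus S$, so $A$ is
solution-critical. With $D:=d(p,C)$, sum \eqref{eq:square} and \eqref{eq:runstep}
over $n\le k<l$ and apply Lemma \ref{lem:occupation} to the point $p$:
\[
\|x^l-p\|^2\le\|x^n-p\|^2+2\sigma_n+(1+R)\beta_n\Lambda+4D(r+D)\,\omega_A[n,l).
\]
The right side tends to zero, so eventually $l=n^+$. Then \eqref{eq:noweight}
contradicts \eqref{eq:window}.
\end{proof}

The third lemma takes the place of hypothesis (d). Its proof applies Lemma
\ref{lem:local} on large balls far from $S$.

\begin{lemma}\label{lem:far}
Fix $z\in S$. There are $R_0$ and $N_0$ such that every admissible run satisfies
$\|x^{n^+}-z\|\le\|x^n-z\|$ whenever $n\ge N_0$ and $\|x^n-z\|\ge R_0$.
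\end{lemma}

\begin{proof}
Otherwise there are a unit vector $u$ and a sequence of admissible runs and indices
$n\to\infty$ along which
\[
\lambda:=\|x^n-z\|\to\infty,\qquad(x^n-z)/\lambda\to u,\qquad
\|x^{n^+}-z\|>\lambda .
\]
By \eqref{eq:drift}, $\|x^k-z\|\le\lambda+2\Lambda$ for $n\le k\le n^+$. Hence
\eqref{eq:energy} gives $E[n,n^+)=O(\lambda)$.

Let $A$ consist of those $i\in I$ for which the ray $\{z+\mu u\mid\mu\ge0\}$ is not
contained in $C_i$. For $i\in A$ the convex function $\mu\mapsto d(z+\mu u,C_i)$
vanishes at zero and is positive at some $\mu>0$. Thus there is $c>0$ such that
$d(z+\mu u,C_i)\ge2c\mu$ for all $i\in A$ and all large $\mu$. Put $p:=z+\lambda u$
and $r:=c\lambda$. Eventually $V(p)=A$ and $r$ is a separating radius at $p$. Also
$d(p,C)\le\lambda$ and $\|x^n-p\|=o(\lambda)$.

Let $l$ be the first index in $[n,n^+]$ such that $\|x^l-p\|>r/2$ or $l=n^+$.
Eventually $y^k\in B(p,r)$ for $n\le k<l$, so Lemma \ref{lem:local}(iii) gives
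$\omega_A[n,l)=O(1/\lambda)$. By \eqref{eq:drift},
\begin{equation}
\max_{n\le k\le l}\|x^k-p\|\le o(\lambda)+2\Lambda+2\lambda\,O(1/\lambda)
=o(\lambda).\label{eq:ray}
\end{equation}
Consequently $l=n^+$ eventually, and $\omega_A[n,n^+)\to0$. By \eqref{eq:window},
$A$ is not solution-critical, that is, $C^A\cap C_0=S$.

The ray lies in $C^A$ and $S$ is bounded, so $\phi(z+\mu u)>\phi_*$ for some fixed
$\mu>0$. By convexity, continuity and \eqref{eq:ray},
\[
\phi(x^k)-\phi_*\ge\frac\lambda\mu
\Bigl(\phi\bigl(z+\tfrac\mu\lambda(x^k-z)\bigr)-\phi_*\Bigr)\to\infty,
\]
uniformly for $n\le k\le n^+$. Eventually, then,
$\phi(x^k)>\max_{B(z,1)}\phi$ for all these $k$. Applying \eqref{eq:sub} to the
point $z+v^k$ gives $\ip{v^k}{x^k-z}\ge1$. Now \eqref{eq:energy} shows that
eventually
\[
\|x^{n^+}-z\|^2\le\lambda^2-\bigl(2-(1+\|z\|)\beta_n\bigr)\alpha[n,n^+)<\lambda^2,
\]
which is a contradiction.
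\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from Theorem \ref{thm:lower}.

\textit{Part (iii).} Fix $z\in S$, take $R_0$ and $N_0$ from Lemma \ref{lem:far},
and put $n_0:=N_0$ and $n_{j+1}:=n_j^+$. These indices do not depend on the run.
Lemma \ref{lem:far} and \eqref{eq:drift} give, by induction on $j$,
\[
\|x^{n_j}-z\|\le\max\{R+\|z\|+2\alpha[0,n_0),\ R_0+2\Lambda\}.
\]
By \eqref{eq:drift} again, one ball $B(0,R_1)$ contains $S$ and all admissible runs
with $\|x^0\|\le R$.

Apply Lemmas \ref{lem:occupation} and \ref{lem:descent} with the radius $R_1$.
Choose $j_0$ such that $n_{j_0}\ge N$ and
$2\sigma_n+(1+R_1)\beta_n\Lambda\le\varepsilon^2$ for $n\ge n_{j_0}$. Then
\eqref{eq:energy}, used with the point $P_S(x^{n_j})$, gives
\begin{equation}
d_k^2\le d_{n_j}^2+\varepsilon^2\qquad
\text{for }j\ge j_0\text{ and }n_j\le k\le n_{j+1}.\label{eq:growth}
\end{equation}
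As long as $j\ge j_0$ and $d_{n_j}\ge\varepsilon$, the number $d_{n_j}^2\le4R_1^2$
decreases by at least $\eta$ from $j$ to $j+1$. So $d_{n_j}<\varepsilon$ for some
$j$ between $j_0$ and $j_1:=j_0+\lceil4R_1^2/\eta\rceil$. From that $j$ on,
\eqref{eq:growth} and Lemma \ref{lem:descent} preserve the inequality
$d_{n_j}^2\le2\varepsilon^2$. Hence $d_k^2\le3\varepsilon^2$ for all
$k\ge n_{j_1}$. Since $\varepsilon$ is arbitrary and $\phi$ is Lipschitz on
$B(0,R_1)$, part (iii) follows.

\textit{Part (i), sufficiency.} Under (W1) and (W2) every run is admissible for
suitable $\{\gamma_k\}$, $\{\rho_n\}$ and $\Theta$, because $I$ has finitely many
subsets. So part (iii) applies.

\textit{Part (i), necessity.} Suppose that all runs solve the problem. Then (W1)
holds by part (ii), and by \eqref{eq:limsup} we have \eqref{eq:W1} for some
sequence $\rho_n\to0$. Assume that (W2) fails for a solution-critical set $A$. Then
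$\limsup_n\tau_n(A)=\infty$, again by \eqref{eq:limsup}. We construct a run that
does not solve the problem.

Choose $p\in(C^A\cap C_0)\setminus S$ and put $b:=d(p,S)>0$ and $D:=d(p,C)$. Let
$B(0,R)$ contain all points within distance $b$ of $S$, and let
$c:=4D(2R+2+D)$. Take positive numbers $\delta_j\to0$ and $\Lambda_j$ such that
\begin{equation}
2R(1+R)\delta_j\le1,\qquad\delta_jb^2\Lambda_j/2>4R^2+c+1.\label{eq:choice}
\end{equation}
Let $\{\sigma_n^{(j)}\}_n$ be the sequence of Lemma \ref{lem:occupation} for $R$
and $\Lambda_j+1$. Choose disjoint intervals $[k_j,l_j)$ successively as follows.
Take $k_j$ beyond the previous interval and such that
\[
\tau_{k_j}(A)>\Lambda_j,\qquad
2\sigma_{k_j}^{(j)}+4(\Lambda_j+1)\sup_{k\ge k_j}\alpha_k\le1,
\]
and let $l_j$ be the least integer with $\alpha[k_j,l_j)\ge\Lambda_j$. Then
$\alpha[k_j,l_j)\le\Lambda_j+1$ and $\omega_A[k_j,l_j)<1$.

Start from any $x^0$ and use the errors
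\[
e^k:=\begin{cases}
\delta_j(x^k-p),&\text{if }k_j\le k<l_j\text{ and }d_k<b/2,\\
0,&\text{otherwise.}
\end{cases}
\]
On the $j$th interval $(1+\|x^k\|)\|e^k\|\le2R(1+R)\delta_j$, so this is a run.
Suppose that $d_k<b/2$ throughout $[k_j,l_j)$. Then $b/2\le\|x^k-p\|\le2R$ there,
and \eqref{eq:step} and \eqref{eq:square} give
\[
\|x^{k+1}-p\|^2\le\|x^k-p\|^2+2\alpha_k\ip{v^k}{p-x^k}_+
-\tfrac12\delta_jb^2\alpha_k+4\alpha_k^2+c\,\omega_k(A).
\]
Summing over the interval yields $0\le4R^2+1-\delta_jb^2\Lambda_j/2+c$, contrary to
\eqref{eq:choice}. So every interval contains a $k$ with $d_k\ge b/2$, and the run
does not solve the problem. This contradiction proves (W2).
\end{proof}

\section{Consequences for exact runs and for sparse and random
controls\label{sec:special}}

Errors enter the necessity proof only through (W2), and there they cannot be
dispensed with. For example, if $\phi=0$, $m=1$ and $C_1$ is bounded, then $\{1\}$
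is solution-critical, yet an exact run needs just one projection. For most
problems, however, errors make no difference.

\begin{corollary}\label{cor:alternative}
For a nondegenerate problem, every run solves the problem if the control satisfies
(W1), and no run solves it otherwise. The problem is nondegenerate if $\phi$ is
strictly convex. For any convex $\phi$, the problem with objective
$\phi+\ip{g}{\cdot}$ is nondegenerate for almost every $g\in\R^J$ for which it has
a solution.
\end{corollary}

\begin{proof}
For a nondegenerate problem (W1) implies (W2) by \eqref{eq:limsup}, so the first
assertion follows from Theorem \ref{thm:main}. If $A$ is solution-critical but not
value-critical, then $SOL(\phi,C^A)$ strictly contains $S$ and so has at least two
points. This is impossible if $\phi$ is strictly convex.

For the last assertion, let $f_A$ be the conjugate of the function that equals
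$\phi$ on $C^A$ and $+\infty$ elsewhere. The minimizers of $\phi+\ip{g}{\cdot}$
over $C^A$ form the set $\partial f_A(-g)$ \cite[Theorem 23.5]{rock70}. A proper
convex function is differentiable almost everywhere in the interior of its domain
\cite[Theorem 25.5]{rock70}, and the boundary of the domain has measure zero. Hence,
for almost every $g$, each of the finitely many sets $\partial f_A(-g)$ has at most
one point.
\end{proof}

\begin{corollary}\label{cor:universal}
A control makes all exact runs solve all problems \eqref{eq:problem} with $m$ sets
and a nonempty bounded solution set if and only if $\tau_n(\{i\})\to0$ for every
$i\in I$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main} and \eqref{eq:limsup}, since
$\tau_n(A)\le\tau_n(\{i\})$ for $i\in A$. Conversely, let $\phi$ be linear and
nonzero, $C_i=B(0,1)$, and $C_j=B(0,2)$ for $j\ne i$. Then $\{i\}$ is
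value-critical, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

Thus weights may tend to zero: it suffices that $\omega_k(\{i\})/\alpha_k\to\infty$
for each $i$. Projections may also be rare. Let $\alpha_k=1/(k+1)$, use the single
string $(1,2,\dots,m)$ at iterations $k_1<k_2<\cdots$, and use the empty string at
all other iterations. For nonempty $A$, the waiting lengths tend to zero exactly
when $k_{j+1}/k_j\to1$, and they are bounded exactly when $k_{j+1}/k_j$ is bounded.
With $k_j=\lceil\exp(j/\log j)\rceil$ for large $j$, every problem is solved using
$O(\log k\,\log\log k)$ sweeps in the first $k$ iterations. On the other hand,
$O(\log k)$ sweeps never suffice if there is a value-critical set, however they are
timed, because $k_{j+1}/k_j\to1$ forces $\log k_j=o(j)$.

\begin{corollary}\label{cor:random}
Let $\{\alpha_k\}$ be nonincreasing, and let $\Omega_k$ consist of the single
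string $(i_k)$, where the $i_k$ are independent, identically distributed, and take
each value in $I$ with positive probability. If $\alpha_k\log k\to0$, then almost
surely every run solves the problem. If $\alpha_k\log k\not\to0$ and some
$A\ne I$ is value-critical, then almost surely no run solves it.
\end{corollary}

\begin{proof}
Let $\pi$ be the smallest of the probabilities. A given $i$ is missing from the
$\lceil2\pi^{-1}\log n\rceil$ draws starting at $n$ with probability at most
$n^{-2}$. By the Borel--Cantelli lemma, almost surely
$\tau_n(\{i\})\le\alpha_n\lceil2\pi^{-1}\log n\rceil$ for all $i$ and all large
$n$. If $\alpha_n\log n\to0$, this gives (W1) and (W2).

For the second assertion let $\xi\in(0,1)$ be the probability that $i_k\notin A$,
and put $h_n:=\lfloor\log n/(2\log(1/\xi))\rfloor$. For large $n$ the interval
$[n/2,n)$ contains at least $n/(3h_n)$ disjoint blocks of $h_n$ consecutive
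indices. Each block avoids $A$ with probability $\xi^{h_n}\ge n^{-1/2}$. The
probability that none does is at most $\exp(-\sqrt n/(3h_n))$, which is summable.
So, almost surely, for every large $n$ there is $n'\ge n/2$ with
$\tau_{n'}(A)\ge h_n\alpha_n$. Thus (W1) fails.
\end{proof}

\section{The rate of convergence\label{sec:rate}}

We call the problem \textit{polyhedral} if each $C_i$ is a polyhedron and $\phi$ is
the maximum of finitely many affine functions. For such problems Theorem
\ref{thm:lower} has a converse.

\begin{theorem}\label{thm:rate}
Let $\{\rho_k\}$ be positive and nonincreasing, with $\rho_k\to0$,
$\alpha_k=O(\rho_k)$ and $\rho_k-\rho_{k+1}=o(\alpha_k)$.

(i) If some run satisfies $d_k=O(\rho_k)$, then its control satisfies
$\tau_k(A)=O(\rho_k)$ for every value-critical $A$.

(ii) If the problem is polyhedral and $\tau_k(A)=O(\rho_k)$ for every
solution-critical $A$, then every run with this control satisfies $d_k=O(\rho_k)$.

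In particular, for a nondegenerate polyhedral problem, a run satisfies
$d_k=O(\rho_k)$ if and only if $\tau_k(A)=O(\rho_k)$ for every value-critical $A$.
\end{theorem}

The assumptions hold for $\alpha_k=(k+1)^{-a}$ and $\rho_k=(k+1)^{-b}$ with
$0<b\le a\le1$. With these step-sizes, the controls of \cite{cz14} give
$d_k=O(\alpha_k)$ on every polyhedral problem.

Hoffman's theorem \cite{hoffman52} states that the distance to the solution set of
a consistent finite system of linear inequalities is at most a constant times the
largest violation. For a polyhedral problem it provides $\kappa\ge1$ such that
\begin{equation}
d(x,\cap_{i\in G}C_i)\le\kappa\max_{i\in G}d(x,C_i)\label{eq:hoffman}
\end{equation}
for all $x$ and all nonempty $G\subseteq\{0,1,\dots,m\}$. It also bounds $d(x,C_0)$
by a multiple of $(\phi(x)-\phi_*)_+$. Since the subgradients of $\phi$ are
bounded, \eqref{eq:sub} then provides $\mu\in(0,1]$ such that
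\begin{equation}
\ip{v^k}{x^k-z}\ge\mu\,d(x^k,C_0)\qquad\text{if }x^k\notin C_0\text{ and }z\in S.
\label{eq:sharp}
\end{equation}
Put $\theta:=\frac\kappa4(10\kappa)^{-m-2}$, $H:=\mu^{-1}\theta^{-3}$ and
$\nu:=\mu\theta^2/4$, and note that $\theta<1/4$.

\begin{lemma}\label{lem:poly}
Let the problem be polyhedral and let $\{\rho_k\}$ be positive and nonincreasing.
Suppose that, for all $k\ge n$, we have $\|e^k\|\le\mu\theta$, $\alpha_k\le\rho_k$,
and $\tau_k(A)\le\rho_k$ for every solution-critical $A$. If $d_n\ge H\rho_n$, then
there is $l>n$ such that
\[
\alpha[n,l)\le2\theta d_n,\qquad d_l\le d_n-\nu\,\alpha[n,l),\qquad
\max_{n\le k\le l}d_k\le2d_n .
\]
\end{lemma}

\begin{proof}
Write $\delta:=d_n$ and $z:=P_S(x^n)$. The $m+2$ intervals $(h,10\kappa h]$ with
$h=(10\kappa)^{-j}\delta$, $1\le j\le m+2$, are disjoint. Fix one that contains
none of the $m+1$ numbers $d(x^n,C_i)$, $0\le i\le m$. Let
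$G:=\{i\mid d(x^n,C_i)\le h\}$, let $p$ be the projection of $x^n$ onto
$\cap_{i\in G}C_i$ (with $p=x^n$ if $G$ is empty), and put $r:=4\kappa h$. By
\eqref{eq:hoffman},
\[
\|x^n-p\|\le r/4\le\delta/10,\qquad r\ge16\theta\delta,\qquad
d(p,C_i)\ge2r\ \text{ for }i\notin G .
\]
So $p\notin S$, $d(p,C)\le2\delta$, and $r$ is a separating radius at $p$. Let
$A:=V(p)$.

Let $l$ be the least integer greater than $n$ with $\omega_A[n,l)\ge\theta$ or
$\alpha[n,l)\ge\theta\delta$. Then
$\alpha[n,l)\le\theta\delta+\rho_n\le2\theta\delta$. By \eqref{eq:drift},
$\|x^k-z\|\le2\delta$ for $n\le k\le l$. For $n\le k<l$ the same inequality shows
that $x^k$ and $y^k$ lie within distance $r/4+8\theta\delta\le r$ of $p$. From
\eqref{eq:step} and Lemma \ref{lem:local}(i),(iii), using
$\alpha_k\le\delta/H\le\mu\theta\delta$, we obtain
\begin{equation}
d_l^2\le\delta^2-2\sum_{k=n}^{l-1}\alpha_k\ip{v^k}{x^k-z}
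+8\mu\theta\delta\,\alpha[n,l)-256\theta^2\delta^2\,\omega_A[n,l).\label{eq:poly}
\end{equation}

If $0\in G$, then $p\in(C^A\cap C_0)\setminus S$, so $A$ is solution-critical. Since
$\omega_A[n,l-1)<1$, we have
$\alpha[n,l)\le2\rho_n\le2\theta^3\delta<\theta\delta$, and therefore
$\omega_A[n,l)\ge\theta$. Now \eqref{eq:poly} gives
$d_l^2\le\delta^2+12\delta\,\alpha[n,l)-256\theta^3\delta^2
\le(1-232\theta^3)\delta^2$.

If $0\notin G$, then $d(x^k,C_0)\ge r\ge16\theta\delta$ for $n\le k<l$. By
\eqref{eq:sharp} and \eqref{eq:poly},
\[
d_l^2\le\delta^2-24\mu\theta\delta\,\alpha[n,l)-256\theta^2\delta^2\,\omega_A[n,l).
\]

In view of the definition of $l$, both cases give
$d_l^2\le(1-\mu\theta^3)\delta^2$. Hence
$d_l\le\delta-\mu\theta^3\delta/2\le\delta-\nu\,\alpha[n,l)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Part (i) follows from Theorem \ref{thm:lower} and the monotonicity of $\{\rho_k\}$.
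For part (ii), multiply $\{\rho_k\}$ by a constant and choose $N$ so that, for all
$k\ge N$, the three inequalities assumed in Lemma \ref{lem:poly} hold and
\begin{equation}
H'(\rho_k-\rho_{k+1})\le\nu\alpha_k,\qquad\text{where }H':=2H+4.\label{eq:slow}
\end{equation}
Starting from $N$, form an increasing chain of indices by two kinds of moves. If
$d_n<H\rho_n$, move from $n$ to $n+1$. Otherwise move from $n$ to the index $l$ of
Lemma \ref{lem:poly}. A move of the second kind lowers the distance to $S$ by at
least $\nu\,\alpha[n,l)$. Since $\sum_k\alpha_k=\infty$, a move of the first kind
must occur.

After a move of the first kind, $d_{n+1}\le(H+2)\rho_n$ by \eqref{eq:drift}, and
$\rho_{n+1}\ge\rho_n/2$ by \eqref{eq:slow}. Hence $d_{n+1}\le H'\rho_{n+1}$. If
$d_n\le H'\rho_n$ before a move of the second kind, then \eqref{eq:slow} gives
\[
d_l\le H'\rho_n-\nu\,\alpha[n,l)\le H'\rho_l,\qquad
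\rho_n-\rho_l\le2\nu\theta d_n/H'\le\rho_n/2,
\]
and so $d_k\le2d_n\le4H'\rho_k$ for $n\le k\le l$. By induction along the chain,
$d_k\le4H'\rho_k$ for all $k$ after the earliest move of the first kind.
\end{proof}

\end{document}
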